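\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\kl}{KL}
\newcommand{\ent}{\mathsf H}
\newcommand{\info}{\mathsf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\est}{\widehat\theta}
\newcommand{\convp}{\overset{p}{\to}}
\newcommand{\normal}{\mathcal N}

\title{Separate Stratification of the Two Stages\\ of a Survey Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

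\begin{document}
\maketitle

\begin{abstract}
A survey experiment draws participants from an eligible pool and then randomizes their treatments. Different covariates are useful at the two stages, but the known limit theory for matched tuples requires the assignment covariates to determine the sampling covariates. We find exactly when this requirement can be dropped, for iid eligible units with finite second moments, constant propensities in $(0,1)$, and fixed tuple sizes. The usual variance formula holds for every pair of tight matchings if and only if either the sampling covariates add nothing to the conditional mean of outcome levels, or their distribution given the assignment covariates has no atoms. The main step is an entropy theorem: if tuples are matched on a variable that is hard to guess, the sample has nearly the entropy of independent coin flips, however the tuples were formed. The exceptions include a simple design. Sort on a continuous score within categories, sample one unit per tuple, and pair the participants by sorting on the score alone. The variance then exceeds the formula whenever the categories help predict outcome levels, and it can exceed the variance under simple random sampling. We give a remedy that restores the formula, together with variance estimators.
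\end{abstract}

\section{Introduction}

The two stages of a survey experiment call for different covariates. The sample should represent the population along variables that predict treatment effects. The treatment groups should be balanced along variables that predict outcome levels. Matches worsen quickly as variables are added, so it is natural to give each stage its own short list. The lists may also differ by necessity, as when a survey firm draws the sample and a researcher assigns treatments.

For example, consider a study of a tutoring program. To represent every school, the sampler sorts each school's students by last year's test score and draws one from every ten consecutive students. The researcher then pairs the participants by test score and treats one student in each pair. Each step is sensible when considered alone. Do their benefits add up?

\citet{cyt21} developed the asymptotic theory of experiments that use matched tuples at both stages, with sampling covariates $\psi_1$ and assignment covariates $\psi_2$. His variance formula has a separate term for each stage, and it motivates the division of labor above. However, the formula is proved only for \emph{nested} covariates, $\psi_1=f(\psi_2)$, and he leaves open whether this condition can be removed. The tutoring study violates it, as does any design whose first stage uses information that the second stage lacks.

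The difficulty is that a stratified sample is not iid. The pattern of who was selected carries information about $\psi_1$, and an algorithm that matches the participants on $\psi_2$ can react to this information, even by accident. Matching algorithms can depend on their whole input in a discontinuous way, so correlations between fixed pairs of sampling indicators do not control the effect.

We settle the question, for iid eligible units with finite second moments, constant propensities in $(0,1)$, and fixed tuple sizes. Our contributions are as follows.

\begin{enumerate}
\item In Section~\ref{sec:entropy}, we prove an entropy guarantee. If units are matched on independent types that are hard to guess, the sampling indicators have nearly maximal entropy. The guarantee is uniform over the sample size and over all rules for forming the tuples.

\item In Section~\ref{sec:asymptotics}, we give a necessary and sufficient condition for the nested formula to hold for all tight matchings. Either $\psi_1$ adds nothing to $\psi_2$ in the conditional mean of outcome levels, or the law of $\psi_1$ given $\psi_2$ has no atoms. Thus one continuous variable that is private to the sampler is enough to separate the stages, and an artificial one will do. For lists of discrete and continuous variables with a joint density, we also obtain an exact classification for sampling rules that ignore unit labels.

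\item In Section~\ref{sec:sorting}, we derive the exact asymptotic variance of the design in the tutoring example. It is strictly larger than the nested formula whenever schools help predict outcome levels given the score. In a two-school example, stratifying the sample raises the variance by $16\%$ at sampling rate $1/2$. The increase tends to about $53\%$ as the sampling rate goes to zero.

\item In Section~\ref{sec:inference}, we construct confidence intervals that are asymptotically exact both when the stages separate and in the design of Section~\ref{sec:sorting}. When the entropy guarantee applies, we also give conservative intervals for researchers who never observe $\psi_1$.
\end{enumerate}

\subsection{Related Literature}

The closest work is \citet{cyt21}. We use his definition of local randomization, his three-term decomposition of the estimation error, and his Lipschitz approximation argument for removing smoothness conditions. Earlier results on finely stratified assignment, such as \citet{brs22} and \citet{bai22}, take the participants to be iid. \citet{cyt26} quantifies the cost of matching on many covariates, which is one reason not to impose nesting by merging the two lists.

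\citet{yang23} study survey experiments that balance covariate means by rejection at both stages. \citet{tian26} develop design-based theory for stratified survey experiments, with sampling and treatment proportions set stratum by stratum. Our question concerns two different fine partitions, the second computed from the random output of the first. To our knowledge, neither the characterization nor the failure of the nested formula was known.

Several tools come from information theory. The idea that revealing a random set of coordinates leaves few strong correlations is due to \citet{mon08} and \citet{rt12}. Integrating over the fraction of revealed coordinates is standard in coding theory; see \citet{kud17}. Bounding the bias of a data-dependent choice by the information it uses follows \citet{rz16} and \citet{xr17}. Our result for rules that ignore labels is related to approximate independence of exchangeable variables \citep{df80,hn24}. The new step in the entropy guarantee is to show that the few coordinates that predict a unit's selection rarely include a member of its own tuple.

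Our variance estimators correct squared group totals by estimated cross products, in the spirit of \citet{ai08} and \citet{brs22}. See \citet{bai26} for recent design-based work on the assignment stage.

\section{Setting and Designs}\label{sec:setting}

There are $n$ eligible units with data $W_i=(\psi_{1,i},\psi_{2,i},Y_i(0),Y_i(1))$, where $\psi_1$ and $\psi_2$ are Euclidean vectors. Write $T_i=1$ if unit $i$ is sampled and $D_i=1$ if it is treated. A sampled unit reveals $Y_i=Y_i(D_i)$. We write $[n]=\{1,\dots,n\}$, $T_{1:n}=(T_i)_{i\le n}$ and $E_n[y_i]=n^{-1}\sum_i y_i$. The following is maintained throughout.

\begin{assumption}\label{ass}
The $W_i$ are iid from a fixed law $P$ with finite second moments. The sampling and assignment propensities are $q=a/k$ and $p=b/\ell$, for fixed integers $0<a<k$ and $0<b<\ell$.
\end{assumption}

A sequence of partitions $\G_n$ is \emph{tight} in a covariate $\psi$ if, with $\bar\psi_g$ the mean in group $g$,
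\begin{equation}\label{eq:tight}
F(\G_n)=\frac1n\sum_{g\in\G_n}\sum_{i\in g}|\psi_i-\bar\psi_g|_2^2\convp0.
\end{equation}
Each stage may use a randomization device, $\pi_n^T$ or $\pi_n^D$, to form its groups. The pair of devices is independent of the data. They may be dependent or equal.

\begin{defn}[Two-Stage Design]\label{def:design}
A two-stage design is a sequence of procedures of the following form.
\begin{enumerate}
\item \emph{Sampling.} Using $(\psi_{1,1:n},\pi_n^T)$, form a partition $\G_n^T$ of $[n]$ into $k$-tuples that is tight in $\psi_1$. Sample $a$ units uniformly from each tuple.
\item \emph{Assignment.} Using $(\psi_{2,1:n},T_{1:n},\pi_n^D)$, form a partition $\G_n^D$ of the participants into $\ell$-tuples that is tight in $\psi_2$. Treat $b$ units chosen uniformly from each tuple.
\end{enumerate}
Each partition may have one smaller remainder group, whose members receive independent Bernoulli draws with the stage's propensity. All draws use fresh randomness, independently across groups.
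\end{defn}

This is the design of \citet{cyt21} with no relation imposed between $\psi_1$ and $\psi_2$.

\medskip
\textbf{Estimation.} Let $\tau=Y(1)-Y(0)$ and $\theta=E[\tau]$. The outcome level is $\bar Y=(1-p)Y(1)+pY(0)$. With $H_i=(D_i-p)/(p(1-p))$, the estimator is $\est=E_n[T_iH_iY_i]/q$. For nested covariates, \citet{cyt21} shows that $\sqrt n(\est-\theta)\Rightarrow\normal(0,V)$, where
\begin{equation}\label{eq:V}
V=\var(\tau)+\frac{1-q}{q}E[\var(\tau|\psi_1)]+\frac{E[\var(\bar Y|\psi_2)]}{qp(1-p)}.
\end{equation}
We call \eqref{eq:V} the \emph{nested formula}. Simple random sampling corresponds to a constant $\psi_1$ and randomly formed tuples. Its asymptotic variance is
\[
V_{\rm srs}=V+\frac{1-q}{q}\var(E[\tau|\psi_1]).
\]
Thus stratifying the sample does no harm asymptotically whenever the nested formula holds.

\medskip
\textbf{Interaction Between the Stages.} The part of the outcome level that $\psi_1$ helps predict is
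\begin{equation}\label{eq:u}
u=E[\bar Y|\psi_1,\psi_2]-E[\bar Y|\psi_2].
\end{equation}
For an array $(y_i)$, define its average product within assignment tuples,
\begin{equation}\label{eq:Gamma}
\Gamma_n(y)=\frac1{nq(\ell-1)}\sum_{g\in\G_n^D,\ |g|=\ell}\ \sum_{i\ne j\in g}y_iy_j,
\end{equation}
where the inner sum is over ordered pairs. We will see that $\Gamma_n(u)$ accounts for the whole departure from \eqref{eq:V}. Nesting makes $u=0$. Under iid sampling, $\Gamma_n(u)\convp0$ because the $u_i$ are independent and centered given everything used to form $\G_n^D$. Neither argument applies in general.

\section{Entropy Guarantee}\label{sec:entropy}

Let $\ent$ denote Shannon entropy and $h(q)=-q\log q-(1-q)\log(1-q)$. Independent sampling has entropy $h(q)$ per unit. To an observer who knows the tuples, a stratified sample has entropy only about $k^{-1}\log\binom ka<h(q)$ per unit. The next theorem shows that almost all of this gap disappears when the variable used for matching is hard to guess.

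\begin{thm}[Entropy Guarantee]\label{thm:entropy}
Fix $0<a<k$ and let $q=a/k$. For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all $n$. Let $\xi_1,\dots,\xi_n$ be independent discrete random variables, called types. Let $\G$ be a random partition of $[n]$ into $k$-tuples and singletons, with arbitrary dependence on the types. Given $(\xi_{1:n},\G)$, sample $a$ units uniformly from each tuple and each singleton with probability $q$, independently across groups. Suppose that
\begin{enumerate}
\item[(i)] $n^{-1}\sum_i\max_xP(\xi_i=x)\le\delta$, and
\item[(ii)] the expected fraction of units whose group contains more than one type is at most $\delta$.
\end{enumerate}
Then $\ent(T_{1:n})\ge n(h(q)-\epsilon)$.
\end{thm}

The partition may be chosen with the aim of making the sample predictable. The number of partitions that respect the types can be superexponential in $n$, so the proof cannot enumerate them.

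Instead, consider predicting $T_i$ from a random subset of the other indicators. On average, only a bounded number of further indicators would move the prediction appreciably. These influential units are determined by the subset and the $n$ bits $T_{1:n}$. So few bits cannot identify a partner of the same type for a substantial fraction of the units. Hence the members of $i$'s tuple are rarely influential, and they can be hidden at little cost. Once they are hidden, the prediction is uncorrelated with $T_i$. Appendix~\ref{app:entropy} gives the proof.

\begin{defn}[Opacity]\label{def:opaque}
A two-stage design is \emph{opaque} if, for every finite-valued measurable function $U$ of $\psi_1$,
\[
\ent(T_{1:n}\,|\,\psi_{2,1:n},U_{1:n},\pi_n^D)=nh(q)-o(n).
\]
\end{defn}

We say that $\psi_1$ is \emph{atomless given} $\psi_2$ if its conditional distribution almost surely puts zero mass on every point.

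\begin{cor}[Hidden Continuous Covariates]\label{cor:opaque}
If $\psi_1$ is atomless given $\psi_2$, then every two-stage design is opaque.
\end{cor}

Opacity lets us transfer exponential concentration from independent sampling to the actual design. No stability property of the assignment algorithm is needed.

\begin{lem}[Transfer]\label{lem:transfer}
In an opaque design, $\Gamma_n(y)\to0$ in $L_1$ for every square-integrable $y=y(\psi_1,\psi_2)$ with $E[y|\psi_2]=0$.
\end{lem}

\section{Asymptotic Theory}\label{sec:asymptotics}

We first record how the interaction enters the variance.

\begin{prop}[Variance Decomposition]\label{prop:variance}
In every two-stage design, $\est$ is unbiased and
\[
n\var(\est)=V-\frac{E[\Gamma_n(u)]}{qp(1-p)}+o(1).
\]
If $\Gamma_n(u)\convp\gamma$ for a constant $\gamma$, then $\sqrt n(\est-\theta)\Rightarrow\normal(0,V_\gamma)$ and $n\var(\est)\to V_\gamma$, where $V_\gamma=V-\gamma/(qp(1-p))$.
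\end{prop}

Our main result identifies the populations for which the interaction always vanishes.

\begin{thm}[Separation]\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] Either $u=0$ almost surely, or $\psi_1$ is atomless given $\psi_2$.
\item[(b)] $\sqrt n(\est-\theta)\Rightarrow\normal(0,V)$ for every two-stage design.
\item[(c)] $n\var(\est)\to V$ for every two-stage design.
\end{enumerate}
Under (a), $\Gamma_n(u)\convp0$ in every two-stage design.
\end{thm}

The first alternative in (a) includes nesting. The second restricts neither the outcomes nor the strength of the dependence between the covariates. It holds as soon as one coordinate of $\psi_1$ has a continuous distribution given $\psi_2$. Any number of other sampling covariates, discrete or continuous, can then be left out of the assignment stage. Condition (a) is also free of the tuple sizes, and it involves the propensities only through the definition of $\bar Y$.

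For necessity, we show that a conditional atom lets the sampler pass information to the second stage through its choice of tuples. Every unit is still sampled with probability $q$ given the data. The resulting design is artificial and has variance below $V$. Section~\ref{sec:sorting} gives a natural design with variance above $V$.

\medskip
\textbf{Restoring the Formula.} The sampler can always arrange for (a) to hold.

\begin{cor}[Added Noise]\label{cor:noise}
Let $\omega_i$ be iid uniform on $[0,1]$, independent of the data and the devices, and withheld from the assignment stage. Then for every $P$ satisfying Assumption~\ref{ass}, every two-stage design with covariates $(\psi_1,\omega)$ and $\psi_2$ has $\sqrt n(\est-\theta)\Rightarrow\normal(0,V)$.
\end{cor}

Indeed, $(\psi_1,\omega)$ is atomless given $\psi_2$, and adding $\omega$ does not change \eqref{eq:V}.

\subsection{Anonymous Designs}

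Definition~\ref{def:design} allows both stages to use the same unit labels, for example by breaking ties in the order of a common data file. Call a design \emph{anonymous} if the pairs $(\psi_{1,i},T_i)_{i\le n}$ are exchangeable given $\pi_n^D$. Any sampling algorithm becomes anonymous if its input is first shuffled by a private random permutation.

\begin{thm}[Anonymous Designs]\label{thm:anon}
If the law of $(\psi_1,\psi_2)$ is absolutely continuous with respect to the product of its marginals, then every anonymous design is opaque. Hence it satisfies the conclusions in Theorem~\ref{thm:main}(b) and (c).
\end{thm}

Together, the two theorems classify the usual case in which both stages choose from one list of variables.

\begin{cor}[Lists of Variables]\label{cor:lists}
Let $\psi_1=(S,X)$ and $\psi_2=(S,Z)$. Suppose $(S,X,Z)$ has a density with respect to a product of counting measures, for the discrete coordinates, and Lebesgue measures, for the continuous ones. Suppose $P(u\ne0)>0$. Then the table shows whether $\sqrt n(\est-\theta)\Rightarrow\normal(0,V)$ holds throughout each class of designs.
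\begin{center}
\normalfont
\begin{tabular}{llcc}
\hline
Omitted variables $X$ & Shared variables $S$ & All designs & Anonymous designs\\
\hline
some continuous & any & yes & yes\\
all discrete & none continuous & no & yes\\
all discrete & some continuous & no & no\\
\hline
\end{tabular}
\end{center}
\end{cor}

The last two rows differ because a shared continuous variable orders the units. It gives the two stages a common set of labels.

\section{The Cost of Sorting Twice}\label{sec:sorting}

We return to the tutoring example. Let $\psi_1=(S,X)$ and $\psi_2=S$, where $S$ is a scalar with a continuous distribution and $X$ takes finitely many values. Let $a=1$ and $\ell=2$, so $q=1/k$ and $p=1/2$.

The \emph{double-sorting design} sorts on $S$ within each category of $X$ and forms consecutive $k$-tuples. The boundedly many leftover units are pooled and grouped arbitrarily. After sampling, it sorts all participants on $S$ and pairs the first with the second, the third with the fourth, and so on. Both partitions are tight, since their within-group sums of squares are $O(\max_i|\psi_{1,i}|_2^2)=o_p(n)$.

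Within a category, the difference in rank between successive participants has the triangular law $P(G=j)=(k-|j-k|)/k^2$ for $1\le j<2k$. Define
\[
\nu_j=\frac1k\sum_{i\ge j}P(G>i),\qquad \nu(t)=e^{-t}\sum_{j\ge0}\nu_j\frac{t^j}{j!},\qquad r(t)=-\frac{\nu'(t)}{\nu(t)}.
\]
For a probability vector $\lambda$ and a vector $y$, both indexed by categories, let
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda,y)=k\int_0^\infty\Big[\Big(\sum_x\lambda_xr(\lambda_xt)y_x\Big)^2-\sum_x\lambda_x^2r'(\lambda_xt)y_x^2\Big]\prod_x\nu(\lambda_xt)\,dt.
\end{equation}
Write $\lambda_x(S)=P(X=x|S)$ and $u=u(S,X)$.

\begin{thm}[Double Sorting]\label{thm:sorting}
In the double-sorting design, $\Gamma_n(u)\convp\gamma=E[\Lambda(\lambda(S),u(S,\cdot))]$, and
\[
\sqrt n(\est-\theta)\Rightarrow\normal(0,V-4k\gamma).
\]
Moreover, $\gamma<0$ unless $u=0$ almost surely. In particular, if $P(u\ne0)>0$ and $E[\tau|\psi_1]$ is constant, the asymptotic variance is strictly larger than $V_{\rm srs}$.
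\end{thm}

Stratified sampling spaces out the participants from each school along the score. Neighbors in the pooled ordering therefore tend to come from different schools, which makes the pairs worse. The theorem shows that the net effect is harmful for any number of schools, any school shares and any nonzero $u$.

\begin{ex}[Two Categories]\label{ex:two}
Let $X=\pm1$ with equal probability, independently of $S$. Let $Y(0)=S+X$ and $Y(1)=Y(0)+\theta$. Then $u=X$ and $V=V_{\rm srs}=4k$. The true asymptotic variance is larger by the factor
\[
1-\gamma=2k\int_0^\infty\nu'(t)^2dt.
\]
This equals $297/256\approx1.16$ for $k=2$ and tends to $23/15\approx1.53$ as $k\to\infty$.
\end{ex}

\section{Inference Methods}\label{sec:inference}

The variance estimators in \citet{cyt21} are stated for $\psi_1=\psi_2$. We give an estimator that allows different covariates and accounts for the interaction.

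Let $c=E[\tau|\psi_1,\psi_2]$ and $c_j=E[\tau|\psi_j]$ for $j=1,2$. For each of these three regressions, divide the covariate space into $o(n)$ nonrandom cells, such that the diameter of the cell containing a draw from $P$ tends to zero in probability. Let $\wh c_i$, $\wh c_{1,i}$ and $\wh c_{2,i}$ be the averages of $\wh\tau_j=H_jY_j$ over the participants in the corresponding cell of unit $i$. Define
\begin{align*}
\wh V&=\frac{E_n[T_i\wh\tau_i^2]}{q^2}+\frac{\ell-1}{q}\big(\Gamma_n(\wh\tau)-\Gamma_n(\wh c)\big)-\frac{1-q}{q^2}E_n[T_i\wh c_{1,i}^{\,2}]-\est^2,\\
\wh V_0&=\frac{E_n[T_i\wh\tau_i^2]}{q^2}+\frac{\ell-1}{q}\big(\Gamma_n(\wh\tau)-\Gamma_n(\wh c_2)\big)-\frac{\est^2}{q}.
\end{align*}
Both use data on participants only, and $\wh V_0$ does not use $\psi_1$.

\begin{thm}[Inference]\label{thm:inference}
If $\Gamma_n(u)\convp\gamma$ for a constant $\gamma$, then $\wh V\convp V_\gamma$. If the design is opaque, then $\wh V_0\convp V_{\rm srs}\ge V$.
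\end{thm}

When the limiting variance is positive, normal intervals with standard error $(\wh V/n)^{1/2}$ are therefore asymptotically exact under Theorem~\ref{thm:main}(a), Theorem~\ref{thm:anon}, or double sorting. Those based on $\wh V_0$ are asymptotically conservative in every opaque design.

\section{Recommendations for Practice}

If the sample is finely stratified on a variable that remains continuous given the assignment covariates, the two stages can be designed separately. The same is true if each stage chooses from a list with a joint density, no continuous variable is shared, and the sampler shuffles the data privately.

More care is needed when the second stage keeps a continuous sampling variable and omits only discrete ones. If the discrete variables are available and their categories are large, matching within them restores nesting. Otherwise, the sampler can add noise as in Corollary~\ref{cor:noise}. This restores the asymptotic guarantee that stratifying the sample does no harm.

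These are large-sample conclusions. The dependence of $\delta$ on $\epsilon$ in our proof of Theorem~\ref{thm:entropy} is too weak to say how much noise a given study needs. We also do not treat propensities that vary with covariates or tuple sizes that grow with $n$.

\appendix

\section{Proof of the Entropy Guarantee}\label{app:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
For each fixed set $R\subseteq[n]$, define the random variables
\[
\eta_i(R)=P\big(T_i=1\,\big|\,(T_j)_{j\in R\setminus\{i\}}\big),\qquad \Delta_{ij}(R)=|\eta_i(R\cup\{j\})-\eta_i(R)|.
\]
They are functions of $T_{1:n}$ alone. When the argument is a random set, we mean that the set is substituted into this family of functions. Let $s$ be uniform on $[0,1]$. Given $s$, let $R$ contain each index independently with probability $s$. The pair $(s,R)$ is independent of $(\xi_{1:n},\G,T_{1:n})$.

\emph{Step 1: Entropy and prediction.} Give the units iid uniform arrival times and apply the chain rule for entropy in order of arrival. The set of units arriving before $i$ has the law of $R\setminus\{i\}$. The divergence of Bernoulli$(\eta)$ from Bernoulli$(q)$ is at most $(\eta-q)^2/(q(1-q))$. Since $P(T_i=1)=q$, we obtain
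\begin{equation}\label{eq:chain}
nh(q)-\ent(T_{1:n})\le\frac1{q(1-q)}\sum_iE[(\eta_i(R)-q)^2].
\end{equation}

\emph{Step 2: Few units are influential.} Fix $i$, and for a fixed set $B$ put $\Phi(B)=E[\eta_i(B)^2]$. Orthogonality of martingale increments gives $\Phi(B\cup\{j\})-\Phi(B)=E[\Delta_{ij}(B)^2]\ge0$. Differentiating the product measure,
\[
\frac d{ds}E[\Phi(R)|s]=\sum_jE[\Phi(R\cup\{j\})-\Phi(R\setminus\{j\})|s]\ge\sum_jE[\Delta_{ij}(R)^2|s].
\]
Integration over $s$ yields $\sum_jE[\Delta_{ij}(R)^2]\le\Phi([n])-\Phi(\emptyset)\le q-q^2\le1/4$. For $\kappa\in(0,1)$, define the list $L_i=\{j:\Delta_{ij}(R)>\kappa\}$. It is a function of $(R,T_{1:n})$ and does not contain $i$. For each integer $M\ge1$,
\begin{equation}\label{eq:list}
P(|L_i|>M)\le\frac1{4\kappa^2M}.
\end{equation}

\emph{Step 3: Hiding a unit's own group.} Let $g_i$ be the group containing $i$. Given $(\xi_{1:n},\G,R)$, the variable $\eta_i(R\setminus g_i)$ depends only on draws in other groups. These are independent of $T_i$, whose conditional mean is $q$. Hence $E[(T_i-q)\eta_i(R\setminus g_i)]=0$, and
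\[
E[(\eta_i(R)-q)^2]=E[(T_i-q)\eta_i(R)]\le E|\eta_i(R)-\eta_i(R\setminus g_i)|.
\]
The difference on the right is zero if $g_i$ is a singleton. Otherwise, let $j_1<\dots<j_{k-1}$ be the other members of $g_i$, and put $R_t=R\setminus\{j_t,\dots,j_{k-1}\}$ and $R_k=R$. Each $R_{t+1}$ equals $R_t$ or $R_t\cup\{j_t\}$, so the difference is at most $\sum_{t<k}\Delta_{ij_t}(R_t)$.

Given $(\xi_{1:n},\G,T_{1:n},s)$, the set $R_t$ has the law of $R$ conditioned to omit $j_t,\dots,j_{k-1}$. For $s\le1-\kappa$, the conditioning event has probability at least $\kappa^k$. The conditional probability that $\Delta_{ij_t}(R_t)>\kappa$ is then at most $\kappa^{-k}$ times the conditional probability that $j_t\in L_i$. For $s>1-\kappa$, we bound the whole difference by one. It follows that
\begin{equation}\label{eq:mates}
E[(\eta_i(R)-q)^2]\le k\kappa+k\kappa^{-k}P(L_i\cap g_i\ne\emptyset).
\end{equation}

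\emph{Step 4: Short lists rarely contain a unit of the same type.} Call $i$ \emph{light} if $\max_xP(\xi_i=x)\le\sqrt\delta$. By (i), at most $\sqrt\delta\,n$ units are not light. Call $i$ a \emph{hit} if it is light, $|L_i|\le M$, and $\xi_j=\xi_i$ for some $j\in L_i$.

Consider $m$ fixed light units, each with a fixed pointer $i\to j(i)\ne i$. The directed cycles of these pointers are disjoint and have length at least two. Deleting one pointer from each cycle leaves an acyclic graph with at least $m/2$ pointers. Reveal the types in an order in which $j(i)$ precedes $i$ for every remaining pointer. Independence gives
\[
P(\xi_i=\xi_{j(i)}\text{ for all $m$ pointers})\le(\sqrt\delta)^{m/2}=\delta^{m/4}.
\]
Now condition on $R$, which does not change the law of the types. There are at most $2^n$ possible systems of lists, one for each value of $T_{1:n}$. Each allows at most $(M+1)^n$ ways to select some units with short lists and one pointer from each selected list. For $\beta\in(0,1)$, a union bound gives
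\[
P(\text{there are at least $\beta n$ hits})\le\big(2(M+1)\delta^{\beta/4}\big)^n.
\]
If $2(M+1)\delta^{\beta/4}\le\beta$, the expected fraction of hits is therefore at most $2\beta$.

\emph{Step 5: Conclusion.} If $L_i$ meets $g_i$, then $|L_i|>M$, or $g_i$ contains several types, or $i$ is not light, or $i$ is a hit. Combining \eqref{eq:chain}--\eqref{eq:mates} with (ii) and Step 4,
\[
h(q)-\frac{\ent(T_{1:n})}n\le\frac k{q(1-q)}\Big[\kappa+\kappa^{-k}\Big(\frac1{4\kappa^2M}+\delta+\sqrt\delta+2\beta\Big)\Big].
\]
Choose $\kappa$, then $M$ and $\beta$, and finally $\delta$, so that the condition in Step 4 holds and the right side is at most $\epsilon$. None of these choices depends on $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opaque}]
Fix $U$ and $\epsilon\in(0,h(q))$, and take $\delta$ from Theorem~\ref{thm:entropy}. Since $U$ is finite-valued, $\psi_1$ is also atomless given $(\psi_2,U)$. Let $\xi$ be the cube containing $\psi_1$ in a regular grid, translated so that the union of the faces has probability zero. For an atomless probability measure, the largest mass of a cube tends to zero with the mesh. By bounded convergence, we can fix the mesh so that
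\[
E\big[\max_xP(\xi=x|\psi_2,U)\big]\le\epsilon\delta.
\]

For any $\rho>0$, sampling tuples of diameter greater than $\rho$ contain a fraction at most $2kF(\G_n^T)/\rho^2$ of the units. If a tuple of diameter at most $\rho$ meets two cubes, all its members lie within $\rho$ of a face. Let $n\to\infty$ and then $\rho\to0$. By \eqref{eq:tight}, the expected fraction of units in tuples with several types tends to zero.

Condition on $(\psi_{2,1:n},U_{1:n},\pi_n^D)$, and regard remainder units as singletons. The types remain independent, and the draws within groups keep their law. By Markov's inequality, conditions (i) and (ii) hold for the conditional law with probability at least $1-\epsilon-o(1)$. The conditional entropy is thus at least $n(1-\epsilon-o(1))(h(q)-\epsilon)$. It is always at most $nh(q)$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Proofs}

\subsection{Notation}

Let $\Gamma_n(y,y')$ be the symmetric bilinear form associated with \eqref{eq:Gamma}. On each tuple, the matrix with zero diagonal and other entries $1/(\ell-1)$ has norm one. Hence
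\begin{equation}\label{eq:cont}
|\Gamma_n(y,y')|\le q^{-1}E_n[T_iy_i^2]^{1/2}E_n[T_iy_i'^2]^{1/2}.
\end{equation}
Put $Q_n(y,y')=E_n[T_iy_iy_i']/q-\Gamma_n(y,y')$ and $Q_n(y)=Q_n(y,y)$. A full tuple contributes $\frac{\ell}{nq(\ell-1)}\sum_{i\in g}(y_i-\bar y_g)^2$ to $Q_n(y)$, and a remainder unit contributes $y_i^2/(nq)$. Thus $0\le Q_n(y)\le2E_n[y_i^2]/q$.

For functions of $W$, these bounds show that both forms are continuous from $L_2(P)\times L_2(P)$ to $L_1$, uniformly in $n$. We use this to reduce to bounded functions. We write $\info$ for mutual information, $\kl$ for relative entropy, and $o_1(1)$ for a term that vanishes in $L_1$.

\subsection{Asymptotics}

\begin{lem}\label{lem:basic}
In every two-stage design:
\begin{enumerate}
\item[(i)] $E_n[T_if(W_i)]=qE[f]+o_1(1)$ for integrable $f$.
\item[(ii)] $Q_n(f)=o_1(1)$ for square-integrable $f=f(\psi_2)$.
\item[(iii)] $\Gamma_n(e,y)=o_1(1)$ for square-integrable functions $e,y$ of $W$ with $E[e|\psi_1,\psi_2]=0$.
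\end{enumerate}
\end{lem}

\begin{proof}
For (i), it suffices to take $f$ bounded. Given the data and devices, $E_n[(T_i-q)f(W_i)]$ has mean zero and variance $O(1/n)$. The ordinary law of large numbers finishes the argument.

For (ii), bounded Lipschitz functions are dense in $L_2$. For such a function, $Q_n(f)$ is bounded and is $O(F(\G_n^D)+1/n)$.

For (iii), truncate $y$, and truncate and recenter $e$. Given all covariates, devices and sampling indicators, the $W_i$ are independent and the partition is fixed. The tuple sums $\sum_{i\ne j\in g}e_iy_j$ are then independent, bounded and centered.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
For participants, $H_iY_i=\tau_i+H_i\bar Y_i$. As in \citet{cyt21}, write
\begin{equation}\label{eq:three}
\est-\theta=E_n[\tau_i-\theta]+\frac1qE_n[(T_i-q)\tau_i]+\frac1qE_n[T_iH_i\bar Y_i].
\end{equation}
The second term is centered given the data and devices. The third is centered given these and $T_{1:n}$. So $\est$ is unbiased and the three terms are uncorrelated.

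Two treatment indicators in a tuple have covariance $-p(1-p)/(\ell-1)$. Therefore $n$ times the conditional variance of the third term is $Q_n(\bar Y)/(qp(1-p))$. Write $\bar Y=E[\bar Y|\psi_2]+u+e$, where $E[e|\psi_1,\psi_2]=0$. Lemma~\ref{lem:basic} and the Cauchy--Schwarz inequality for $Q_n$ give
\begin{equation}\label{eq:Q}
Q_n(\bar Y)=Q_n(u+e)+o_1(1)=E[\var(\bar Y|\psi_2)]-\Gamma_n(u)+o_1(1).
\end{equation}
The proof of Lemma~\ref{lem:basic} also applies to the sampling partition, with $\psi_1$ as the only covariate. Splitting $\tau$ into $E[\tau|\psi_1]$ and a residual shows that $n$ times the conditional variance of the second term is $\frac{1-q}qE[\var(\tau|\psi_1)]+o_1(1)$. Adding the three variances proves the first claim.

Suppose $\Gamma_n(u)\convp\gamma$. By \eqref{eq:cont} the sequence is uniformly integrable, so its mean also converges. After multiplication by $\sqrt n$, each of the last two terms in \eqref{eq:three} is conditionally a sum of independent centered group contributions. These are bounded by a constant times $\max_i(|Y_i(0)|+|Y_i(1)|)/\sqrt n=o_p(1)$, and the conditional variances converge to constants. By the Lindeberg theorem, the conditional characteristic functions converge in probability to those of the corresponding normal laws. Integrate out the assignment draws, then the sampling draws, and apply the iid central limit theorem to the first term.
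\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Take increasingly fine finite-valued functions $U$ that generate $\sigma(\psi_1)$. By martingale convergence, $E[y|U,\psi_2]\to y$ in $L_2$. After truncating and recentering, we may therefore assume that $y$ is a bounded function of $(U,\psi_2)$ with $E[y|\psi_2]=0$.

Let $\mathbb P_n$ be the law of $(\psi_{2,1:n},U_{1:n},\pi_n^D,T_{1:n})$. Let $\mathbb P_n^0$ be the law obtained by replacing $T_{1:n}$ with independent Bernoulli$(q)$ draws. Extend the assignment rule arbitrarily to any samples on which it is undefined. Since $E[T_i]=q$, opacity gives
\[
\kl(\mathbb P_n\|\mathbb P_n^0)=nh(q)-\ent(T_{1:n}|\psi_{2,1:n},U_{1:n},\pi_n^D)=o(n).
\]
Under $\mathbb P_n^0$, the $y_i$ are independent and centered given $(\psi_{2,1:n},T_{1:n},\pi_n^D)$, which determines the assignment partition. Fix $\epsilon>0$ and let $\mathcal E_n=\{|\Gamma_n(y)|>\epsilon\}$. Hoeffding's inequality for the tuple sums gives $\mathbb P_n^0(\mathcal E_n)\le2e^{-Cn}$ for some $C>0$. Data processing gives
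\[
\mathbb P_n(\mathcal E_n)\log\big(1/\mathbb P_n^0(\mathcal E_n)\big)\le\kl(\mathbb P_n\|\mathbb P_n^0)+\log2.
\]
Hence $\mathbb P_n(\mathcal E_n)\to0$. Since $\Gamma_n(y)$ is bounded, it vanishes in $L_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a), either $\Gamma_n(u)=0$, or Corollary~\ref{cor:opaque} and Lemma~\ref{lem:transfer} give $\Gamma_n(u)=o_1(1)$. Proposition~\ref{prop:variance} yields (b) and (c).

Suppose (a) fails. We construct a design with $\liminf_nE[\Gamma_n(u)]>0$. It has $\limsup_n n\var(\est)<V$, contradicting (c). It also contradicts (b), since the second moment is lower semicontinuous under weak convergence.

\emph{Step 1: A guess and a bit.} Generate a conditionally independent copy of $\psi_1$ given $\psi_2$, as a measurable function of $\psi_2$ and an independent uniform variable. Because there are conditional atoms, the copy equals $\psi_1$ with positive probability. Fixing the uniform variable by Fubini's theorem gives a measurable $\phi$ with
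\[
\alpha=P(\psi_1=\phi(\psi_2))>0.
\]
Since $u$ is a nonzero function of $(\psi_1,\psi_2)$, there is a Borel set $A$ for which $E[u\one_A(\psi_1)|\psi_2]$ is not almost surely zero. Let $w(\psi_2)$ be its sign, and put $\tilde u=uw(\psi_2)$. Then $E[\tilde u]=0$ and $\mu=E[\tilde u\one_A(\psi_1)]>0$.

Fix finite partitions of the two covariate spaces into cells of positive probability. For a cell $B$ of the first, let $\lambda_B=P(\psi_1\in B)$. Unit $j$ is a \emph{candidate} for $B$ if $\phi(\psi_{2,j})\in B$. Call $B$ \emph{usable} if
\[
P(\phi(\psi_2)\in B\,|\,\psi_1\in B)\ge\alpha/2\quad\text{and}\quad P(\phi(\psi_2)\in B)\le4\lambda_B/\alpha.
\]
Cells meeting the first condition have total $\lambda$-mass at least $\alpha/2$. Those failing the second have total mass at most $\alpha/4$. So usable cells have total mass at least $\alpha/4$.

\emph{Step 2: The sampling partition.} For each usable $B$, cut the last $\lfloor n/2\rfloor$ labels into consecutive blocks of length $\lceil k/\lambda_B\rceil$, ignoring an incomplete block. A \emph{slot} is a usable cell together with one of its blocks. The number of slots lies between $\alpha n/(16k)-O(1)$ and $n/(2k)$. Give each slot a distinct \emph{owner} from the remaining labels, by a fixed rule.

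A slot with cell $B$ forms a tuple if its owner has $\psi_1\in A$ and its block contains at least $k$ units with $\psi_1\in B$. The tuple consists of the first $k$ such units. Tuples formed by different slots are disjoint. Group all other units uniformly at random within their $\psi_1$-cells, and pool the boundedly many leftovers. The first half of the labels supplies a diverging number of these other units to every cell. So the probability that two given units share a group not formed by a slot tends to zero uniformly.

\emph{Step 3: The sample carries the bit.} Let $i$ own a slot with cell $B$. Consider ordered pairs of distinct candidates for $B$ in its block. Let $K_i$ be the number of such pairs and $N_i$ the number with both members sampled. Let $M_i'$ count the pairs in the tuple that this slot would form if $\psi_{1,i}\in A$. Let $M_i''$ count those lying in a tuple formed by another slot. The variables $K_i,M_i',M_i''$ are independent of $W_i$. All four counts are bounded for fixed cells.

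With probability tending to one, no group other than the slot tuples contains two units from the set consisting of $i$ and its block. On this event,
\[
E[T_iN_i\,|\,W_{1:n},\G_n^T]=q\Big[q^2K_i-\frac{q(1-q)}{k-1}\big(\one_A(\psi_{1,i})M_i'+M_i''\big)\Big].
\]
Multiply by $\tilde u_i$ and take expectations. Since $E[\tilde u]=0$, uniformly over owners,
\[
E[T_i\tilde u_iN_i]=-\frac{q^2(1-q)}{k-1}\mu E[M_i']+o(1).
\]
A binomial variable with mean at least the integer $k$ is at least $k$ with probability at least $1/2$. Given which units lie in $B$, each of them is independently a candidate with probability at least $\alpha/2$. Hence $E[M_i']\ge k(k-1)\alpha^2/8$. The number of candidates in the block is binomial with mean at most $8k/\alpha$, so $E[N_i^2]$ is bounded in terms of $k$ and $\alpha$.

Put $\zeta_i=-w(\psi_{2,i})N_i$ for owners and $\zeta_i=0$ for other units. We have shown that
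\begin{equation}\label{eq:signal}
\liminf_nE\big[E_n[T_iu_i\zeta_i]\big]\ge C_1,\qquad E\big[E_n[\zeta_i^2]\big]\le C_2,
\end{equation}
where $C_1,C_2>0$ do not depend on the choice of cells.

\emph{Step 4: The assignment partition.} The scores $\zeta_i$ are functions of $(\psi_{2,1:n},T_{1:n})$. Divide the participants into classes by score and $\psi_2$-cell. For fixed cells the number of classes is bounded. Form $\ell$-tuples uniformly at random within classes, and pool the leftovers.

If class $J$ has size $n_J$ and mean $\bar u_J$, the expected sum of $u_iu_j$ over ordered pairs in its tuples is $(\ell-1)n_J\bar u_J^2+O(\max_iu_i^2)$. Since $E[\max_iu_i^2]=o(n)$,
\[
E[\Gamma_n(u)]=\frac1{nq}E\Big[\sum_Jn_J\bar u_J^2\Big]+o(1).
\]
The score is constant on each class, so $|\sum_iT_iu_i\zeta_i|\le(\sum_Jn_J\bar u_J^2)^{1/2}(\sum_i\zeta_i^2)^{1/2}$. Taking expectations and using \eqref{eq:signal} gives $\liminf_nE[\Gamma_n(u)]\ge C_1^2/(qC_2)$.

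\emph{Step 5: Tightness.} At either stage, all but boundedly many groups lie in one cell. Since $E[\max_i|\psi_{j,i}|_2^2]=o(n)$, the limit superior of $E[F]$ at stage $j$ is at most $E|\psi_j-E[\psi_j|\text{cell}]|_2^2$. Finite partitions can make this arbitrarily small, and the bound in Step 4 does not depend on them. Refining the cells sufficiently slowly with $n$ gives a two-stage design with $\liminf_nE[\Gamma_n(u)]>0$.
\end{proof}

\subsection{Anonymous Designs}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Fix $U$ and $\epsilon\in(0,1)$. Let $J$ indicate that the density of $(\psi_1,\psi_2)$ with respect to the product of marginals $P_1\otimes P_2$ is at most $M$. Choose $M$ so that $P(J=1)\ge1-\epsilon$. Under $P'=P(\cdot|J=1)$,
\[
\info_{P'}(\psi_1;\psi_2)\le\kl(P'_{\psi_1,\psi_2}\|P_1\otimes P_2)\le\log\frac M{1-\epsilon}<\infty.
\]
Mutual information is the supremum of its values over finite quantizations. So there is a finite-valued function $U'$ of $\psi_1$, refining $U$, with $\info_{P'}(\psi_1;\psi_2|U')\le\epsilon$. Let $K=(1,U')$ if $J=1$ and $K=(0,\psi_1,\psi_2)$ otherwise. Then $K$ determines $U$, and $\info(\psi_1;\psi_2|K)\le\epsilon$.

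Given $(\psi_{1,1:n},K_{1:n},\pi_n^D)$, the sample is independent of $\psi_{2,1:n}$. Data processing and independence across units give $\info(T_{1:n};\psi_{2,1:n}|K_{1:n},\pi_n^D)\le n\epsilon$. Therefore
\[
\ent(T_{1:n}|\psi_{2,1:n},U_{1:n},\pi_n^D)\ge\ent(T_{1:n}|\psi_{2,1:n},K_{1:n},\pi_n^D)\ge\ent(T_{1:n}|K_{1:n},\pi_n^D)-n\epsilon.
\]

Let $n_x$ count the units with $K_i=(1,x)$, and let $t_x$ count those among them that are sampled. Anonymity implies that the pairs $(K_i,T_i)$ are exchangeable given $\pi_n^D$. Given also $K_{1:n}$ and the counts $(t_x)$, the sampled subsets of these classes are jointly uniform. Hence
\[
\ent(T_{1:n}|K_{1:n},\pi_n^D)\ge E\sum_x\log\binom{n_x}{t_x}=nP(J=1)h(q)+o(n),
\]
by Lemma~\ref{lem:basic}(i) and Stirling's formula. Letting $\epsilon\to0$ proves opacity. Lemma~\ref{lem:transfer} and Proposition~\ref{prop:variance} give the last assertion.
\end{proof}

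\begin{proof}[Proof of Corollary~\ref{cor:lists}]
If $X$ has a continuous coordinate, then $\psi_1$ is atomless given $\psi_2$. If $X$ is discrete, it is not. Theorem~\ref{thm:main} gives the first row and the column for all designs. If $S$ has no continuous coordinate, $((S,X),(S,Z))$ has a density with respect to a product of two $\sigma$-finite measures, and hence with respect to the product of its marginals. Theorem~\ref{thm:anon} gives the remaining entry in the second row.

For the last entry, rank the eligible units by a continuous coordinate of $S$. There are almost surely no ties. Relabel the units by applying a uniform random permutation, known to both stages, to their ranks. The relabeled data are iid from $P$, and both stages can compute the new labels. Run the design from the proof of Theorem~\ref{thm:main} on these labels. The law of $\est$ is the same as in that proof. The new design is anonymous because permuting its input only permutes its output.
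\end{proof}

\subsection{Double Sorting}

\begin{proof}[Proof of Theorem~\ref{thm:sorting}]
\emph{Step 1: Constant category shares.} Scan the eligible units in increasing order of $S$. First suppose their categories are iid with probabilities $\lambda_x$, and discard categories with $\lambda_x=0$. Draw the selected position of each tuple when that tuple opens. For each category, record this position and the number of its units seen, modulo $2k$. This is a finite irreducible Markov chain with uniform stationary law.

The state determines the parity of the number of participants seen, up to a fixed offset. Adding $k$ to one count reverses the parity without changing the law of the future categories and selections. By the ergodic theorem, from any initial state and for either parity, the empirical law of the categories in an assignment pair converges to the stationary law $\Pi$ of the categories of two consecutive participants. Both marginals of $\Pi$ equal $\lambda$.

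To compute $\Pi$, place the eligible units at the times of a rate-one Poisson process. In stationarity, participants from different categories then form independent stationary point processes with intensities $q\lambda_x$. The probability that $j$ consecutive units of one category include no participant is $qE[(G-j)_+]=\nu_j$. So category $x$ has no participant in an interval of length $t$ with probability $f_x(t)=\nu(\lambda_xt)$.

By the Palm--Khinchin identities, $-f_x'(t)$ is both the density of the waiting time to the next point of this category and the intensity of its points followed by a gap longer than $t$. Likewise, $f_x''(t)$ is the intensity density of its gaps of length $t$. Dividing by the total intensity $q$, for $x\ne x'$,
\begin{equation}\label{eq:Pi}
\Pi_{xx'}=k\int_0^\infty f_x'f_{x'}'\prod_{z\ne x,x'}f_z\,dt,\qquad \Pi_{xx}=k\int_0^\infty f_x''\prod_{z\ne x}f_z\,dt.
\end{equation}
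Since $\nu''/\nu=r^2-r'$, we have $\sum_{x,x'}\Pi_{xx'}y_xy_{x'}=\Lambda(\lambda,y)$. In particular, $|\Lambda(\lambda,y)|\le\sum_x\lambda_xy_x^2$.

\emph{Step 2: Varying category shares.} We show that $\Gamma_n(y)\to E[\Lambda(\lambda(S),y(S,\cdot))]$ in $L_1$ for every square-integrable $y(S,X)$. Both sides are continuous quadratic forms, so we may take $y$ bounded. Cut the sorted pool into blocks of $M$ consecutive units, and let $S_i^*$ be the first score in the block of $i$. For fixed $M$ and every bounded measurable $f$,
\begin{equation}\label{eq:freeze}
E_n|f(S_i)-f(S_i^*)|=o_1(1).
\end{equation}
For Lipschitz $f$, the left side is $O(M\max_i|S_i|/n)$. The general case follows by approximation in $L_1$, since each score appears at most $M$ times as $S_i^*$.

Given the scores, the categories are independent with laws $\lambda(S_i)$. Apply \eqref{eq:freeze} to each $\lambda_x$. In all but a vanishing expected fraction of blocks, the categories can be coupled with iid draws from $\lambda(S_i^*)$. Also, $y(S_i,\cdot)$ can be replaced by $y(S_i^*,\cdot)$ with error $o_1(1)$.

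Let $\epsilon_M(s)$ be the expected absolute difference between $\Lambda(\lambda(s),y(s,\cdot))$ and the analog of $\Gamma_M(y(s,\cdot))$ for $M$ steps of the chain with shares $\lambda(s)$, maximized over initial states and parities. It is bounded and tends to zero for every $s$ by Step 1. At most one pair crosses each block boundary. Leftover units alter boundedly many blocks and otherwise change only the parity. Applying \eqref{eq:freeze} also to $\epsilon_M$ and to $s\mapsto\Lambda(\lambda(s),y(s,\cdot))$, we obtain, for a constant $C$,
\[
\limsup_nE\big|\Gamma_n(y)-E[\Lambda(\lambda(S),y(S,\cdot))]\big|\le C\big(E[\epsilon_M(S)]+1/M\big).
\]
Let $M\to\infty$. Proposition~\ref{prop:variance} then gives the normal limit.

\emph{Step 3: The function $r$ is strictly increasing.} The triangular law is log-concave, and taking tail sums preserves log-concavity of a sequence. So $(\nu_j)$ is log-concave. Its ratios $\nu_{j+1}/\nu_j$ are nonincreasing on its support, starting at $1-q>0$ and ending at zero. Let $J$ have law proportional to $\nu_jt^j/j!$. Then $r(t)=1-E[\nu_{J+1}/\nu_J]$, and for $t>0$,
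\[
r'(t)=-t^{-1}\cov(J,\nu_{J+1}/\nu_J)>0.
\]

\emph{Step 4: The sign of the interaction.} We use the one-dimensional inequality of \citet{bl76}. If $e^{-\Psi}$ is integrable on an interval, $\Psi''>0$, and $f$ is bounded and smooth with $\int fe^{-\Psi}=0$, then
\[
\int f^2e^{-\Psi}\le\int\frac{(f')^2}{\Psi''}e^{-\Psi}.
\]
Fix $\lambda$ with positive entries and a nonzero vector $y$ with $\sum_x\lambda_xy_x=0$. Let $e^{-\Psi(t)}=\prod_x\nu(\lambda_xt)$ on $(0,\infty)$. Then $\Psi''=\sum_xw_x$, where $w_x(t)=\lambda_x^2r'(\lambda_xt)>0$. Choose the constant $m$ so that $f(t)=\sum_x\lambda_xr(\lambda_xt)(y_x-m)$ satisfies $\int fe^{-\Psi}=0$. Since $y$ is not constant, the Cauchy--Schwarz inequality is strict in
\[
\frac{(f')^2}{\Psi''}=\frac{\big(\sum_xw_x(y_x-m)\big)^2}{\sum_xw_x}<\sum_xw_x(y_x-m)^2.
\]
By \eqref{eq:Lambda}, $\Lambda(\lambda,y-m)<0$. Because $\Pi$ has marginals $\lambda$, we also have $\Lambda(\lambda,y-m)=\Lambda(\lambda,y)+m^2$. Hence $\Lambda(\lambda,y)<0$. Apply this to $y=u(S,\cdot)$ on the categories with $\lambda_x(S)>0$. It follows that $\gamma<0$ unless $u=0$ almost surely. If $E[\tau|\psi_1]$ is constant, then $V=V_{\rm srs}$, which gives the final claim.
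\end{proof}

\begin{proof}[Calculations for Example~\ref{ex:two}]
By \eqref{eq:Pi}, a pair has different categories with limiting probability $k\int\nu'(t)^2dt$, and $1-\gamma$ is twice this number. For $k=2$, we have $-\nu'(t)=e^{-t}(1/2+3t/8+t^2/16)$, whose squared integral is $297/1024$.

In general, $-k\nu'$ is the survival function of a sum of $G$ independent standard exponentials. Thus $1-\gamma$ is $2/k$ times the expected minimum of two independent such sums. After division by $k$, each sum has bounded second moment and converges in law to the triangular distribution on $[0,2]$. The limit is
\[
2\int_0^1(1-t^2/2)^2dt+2\int_1^2\frac{(2-t)^4}4dt=\frac{23}{15}.\qedhere
\]
\end{proof}

\subsection{Inference}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
\emph{Step 1: The regressions are consistent.} We show that $E_n[T_i(\wh c_i-c_i)^2]\convp0$. The same proof covers $\wh c_1$ and $\wh c_2$. Averaging within cells is a contraction in the participants' Euclidean norm, so we may take the outcomes bounded.

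Let $c_B=E[\tau|(\psi_1,\psi_2)\in B]$ for a cell $B$. The resulting step functions converge to $c$ in $L_2$, by the diameter condition and approximation by bounded Lipschitz functions. Let $R_B$ be the sum of $\wh\tau_i-c_B$ over participants in $B$. Decomposing it as in \eqref{eq:three} gives $E[R_B^2]\le CnP(B)$. Since $\wh c$ and $c_B$ are bounded, the sum of $(\wh c_i-c_B)^2$ over these participants is at most $C|R_B|$. With $m_n=o(n)$ cells,
\[
\frac1n\sum_BE|R_B|\le\frac1n\sum_B\sqrt{CnP(B)}\le\sqrt{Cm_n/n}\to0.
\]
By \eqref{eq:cont}, we may now replace each estimated regression by its target.

\emph{Step 2: Squared group totals.} Apart from a negligible remainder,
\[
\frac{E_n[T_i\wh\tau_i^2]}{q^2}+\frac{\ell-1}q\Gamma_n(\wh\tau)=\frac1{nq^2}\sum_{g\in\G_n^D}\Big(\sum_{i\in g}\wh\tau_i\Big)^2.
\]
Given the data, devices and sample, the summands are independent. Chebyshev's inequality for bounded outcomes, followed by truncation, shows that the right side differs from its conditional mean by $o_p(1)$. By Lemma~\ref{lem:basic}(i) and (iii), that mean is
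\[
\frac{Q_n(\bar Y)}{qp(1-p)}+\frac{E[\tau^2]}q+\frac{\ell-1}q\Gamma_n(c)+o_p(1).
\]
Consequently,
\[
\wh V=\frac{Q_n(\bar Y)}{qp(1-p)}+\frac{E[\tau^2]}q-\frac{1-q}qE[c_1^2]-\theta^2+o_p(1).
\]
The three nonrandom terms sum to $\var(\tau)+\frac{1-q}qE[\var(\tau|\psi_1)]$. Equation~\eqref{eq:Q} gives $\wh V\convp V_\gamma$.

\emph{Step 3: Opaque designs.} Let $y=c-c_2$, so $E[y|\psi_2]=0$. Lemma~\ref{lem:transfer} gives $\Gamma_n(y)\convp0$ and $\Gamma_n(u)\convp0$. Lemma~\ref{lem:basic}(i) and (ii) give
\[
\Gamma_n(c_2,y)=E_n[T_ic_{2,i}y_i]/q-Q_n(c_2,y)\convp E[c_2y]=0.
\]
Thus $\Gamma_n(c)-\Gamma_n(c_2)\convp0$. Step 2 now yields
\[
\wh V_0\convp\frac{E[\var(\bar Y|\psi_2)]}{qp(1-p)}+\frac{\var(\tau)}q=V_{\rm srs}.\qedhere
\]
\end{proof}

\end{document}
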